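# The cost of public discussion in covert and secret key expansion against a dominant adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tahmasbi and Bloch showed that reverse reconciliation extracts on the order of $\sqrt{T\mu}$ covert and secret key bits from $T$ uses of a classical-quantum channel, where $\mu$ is the covertness level, without a pre-shared key. Their protocol publishes on the order of $T$ bits. We determine, up to constant factors, how far this cost can be reduced. We consider known binary-input channels with finite-dimensional, full-rank outputs. The receiver's and the adversary's outputs are independent when no signal is sent, and the adversary has the strictly better channel, in a sense that we define. For $T^{-1/4}\le\mu=o(1)$ and no pre-shared key, a receiver who sends $j$ public messages must send on the order of $\sqrt{T\mu}\,(T/\mu)^{1/(2^{j+1}-2)}$ bits to reach a fixed fraction of their throughput, and this many suffice. One message therefore requires linear discussion, and it takes $\log_2\log T+O(1)$ messages to bring the discussion down to the order of the key length. The lower bound is non-asymptotic. It allows a pre-shared key, adaptive inputs, quantum memory at the receiver, and unlimited public messages from the transmitter.

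## I. Introduction

A covert protocol must hide from an adversary the fact that it is running. Over noisy classical and quantum channels this typically limits $T$ channel uses to $O(\sqrt T)$ signals [2–4]. When the adversary, Eve, has a better channel than the receiver, Bob, covert communication also consumes a secret key, and one would like to replenish that key covertly. Early protocols used the key to choose the transmission times, which is expensive [5, 6].

Tahmasbi and Bloch [1] showed that no such coordination is needed, provided that Bob's and Eve's outputs are independent in the absence of a signal. The transmitter, Alice, sends pulses at random times. Bob replies with one public message, and both extract a key. The covertness criterion of [1] applies to the public message and Eve's quantum state jointly. Later work treated active adversaries [7], bosonic channels [8], several transmitters [9], and covert secret messages without public discussion [10].

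The absence of coordination has a price. Bob does not know where the pulses are, so he reconciles all $T$ outputs, and his message has length proportional to $T$ [1, Lemma 4]. This is more than the square of the key length. The public channel is free in [1], but its traffic has to pass as ordinary activity, so its volume matters. We know of no earlier result on the discussion length that covertness forces.

We determine the order of this length for binary-input, full-rank channels with independent innocent outputs on which Eve dominates Bob (Definition 1). Let the covertness level satisfy $T^{-1/4}\le\mu=o(1)$, and suppose that there is no pre-shared key. To reach a fixed fraction of the throughput of [1] with one, two or three messages, Bob needs on the order of
$$T,\qquad T^{2/3}\mu^{1/3},\qquad T^{4/7}\mu^{3/7}$$
public bits, and these amounts suffice. The sequence continues until, at $\log_2\log T+O(1)$ messages, the discussion is proportional to the key. Thus the protocol of [1] has the optimal order of discussion among one-message protocols, while a second message already saves a power of $T$.

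These exponents have a simple explanation. A secret of length $s$ can point Bob to $n$ time slots that contain about $\sqrt{ns}$ pulses without alerting Eve. Reconciling those slots costs about $n$ public bits and yields a new secret of length about $\sqrt{ns}$. Each message therefore replaces the secret by the geometric mean of the secret and the discussion length. The main result is that no protocol does better by more than a constant factor.

The closest earlier construction is the partially coordinated protocol of [8]. It contains the exchange between secret length and number of slots just described, in the regime where the secret is proportional to the number of pulses. Our protocol applies that exchange at other scales and iterates it. Without covertness, key generation with limited discussion is studied in [11, 12]. The round hierarchies of [13, 14] use pointer-chasing sources designed for each number of rounds, whereas here one fixed channel with binary outputs exhibits the whole hierarchy. The same sequence of exponents occurs in batched bandit problems [15]. Our lower bound borrows the use of a potential function and an auxiliary receiver from Gohari and Anantharam [16], and a coupling from Marton [17].

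We proceed in three steps. Section III adds the number and length of Bob's messages to the framework of [1]. Section IV states the lower bound, and Section V states the matching construction. The proofs are in the appendices.

## II. Notation

Logarithms are natural unless a base is shown, and lengths are in nats. Classical variables take finitely many values, and the channel outputs are finite-dimensional. For density operators $\rho$ and $\sigma\succ0$, we write
$$\mathbb D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma),\qquad \chi_2(\rho\|\sigma)=\operatorname{tr}(\rho^2\sigma^{-1})-1 .$$
We use the same notation for probability mass functions (PMFs). Entropy and mutual information are $\mathbb H$ and $\mathbb I$. The conditional law of $S$ given $U$ is $\mathbb P_{S|U}$, and $\pi^S$ is the uniform state of a classical register $S$.

For any pair of PMFs or states $F_0,F_1$, we put $F_p=(1-p)F_0+pF_1$. Boldface letters denote sequences, and $S^{i}=(S_1,\dots,S_i)$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

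## III. Framework for covert and secret key generation with limited discussion

Alice is connected to Bob and Eve by a fixed, known, memoryless classical-quantum (cq) channel $x\mapsto\rho_x^{BE}$. The input $0$ is innocent, and the input $1$ is a pulse. We assume throughout that
$$\rho_0^{BE},\rho_1^{BE}\succ0,\qquad \rho_0^{BE}=\rho_0^B\otimes\rho_0^E,\qquad \rho_1^B\ne\rho_0^B,\qquad\rho_1^E\ne\rho_0^E. \tag{1}$$
Alice and Bob have independent local randomness and share a secret *seed*, uniform on $e^r$ values. A protocol is a fixed finite schedule of steps of three kinds.

- Alice chooses a channel input as a function of her randomness, the seed and the public transcript so far. There are $T$ such steps.
- Alice publishes a message that is a function of the same data.
- Bob applies a quantum instrument to everything he holds and publishes a classical outcome. The instrument may depend on the seed and the transcript.

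At the end, Alice and Bob output keys $K^X$ and $K^Y$ in a set of size $e^\ell$. Let $W$ be the whole transcript and $\mathbf E$ all of Eve's outputs. As in [1], an $(\epsilon,\delta,\mu)$-protocol satisfies

- reliability: $\mathbb P(K^X\ne K^Y)\le\epsilon$;
- secrecy: $\mathbb D(\rho^{\mathbf EWK^X}\|\rho^{\mathbf EW}\otimes\pi^{K^X})\le\delta$;
- covertness: $\mathbb D(\rho^{\mathbf EW}\|(\rho_0^E)^{\otimes T}\otimes\pi^W)\le\mu$, where $\mu>0$.

Its *throughput* is $(\ell-r)/\sqrt{T\mu}$. Its number of *rounds* is the number of Bob's messages. Its *discussion length* $N$ is the sum of the logarithms of their alphabet sizes. Alice's messages count toward neither quantity. If Alice's inputs and messages do not depend on Bob's messages, these can be delayed and merged into one round.

Fix an orthonormal basis for Bob's output, and let $\widetilde\rho_x^{BE}$ be the state after he measures in it. The reverse-reconciliation throughput of [1, Theorem 1] is
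$$\Theta_{\rm rev}=\sqrt{\frac{2}{\chi_2(\rho_1^E\|\rho_0^E)}}\;\mathbb D(\widetilde\rho_1^B\|\widetilde\rho_0^B). \tag{2}$$
The three-term expression given there reduces to (2) because $\widetilde\rho_0^{BE}$ is a product. For classical channels with independent outputs and messages from Bob only, (2) is the capacity [7, Corollary 1].

## IV. Lower bound on the public discussion

We first specify when Eve has the better channel. The condition says that Bob's system can be prepared from a classical variable that is less sensitive to pulses than some measurement of Eve's.

**Definition 1.** Eve *dominates* Bob if there exist a measurement $\{M_z\}_{z\in\mathcal Z}$ on $E$, states $\{\sigma_y\}_{y\in\mathcal Y}$ on $B$, strictly positive PMFs $V_0,V_1$ on $\mathcal Y\times\mathcal Z$, and a number $\theta<1$ with the following properties. Writing $P_x$ and $Q_x$ for the marginals of $V_x$,
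$$\operatorname{tr}_E\big[(I\otimes M_z)\rho_x^{BE}\big]=\sum_yV_x(y,z)\sigma_y,\qquad V_0=P_0\times Q_0, \tag{3}$$
and
$$\mathbb D(P_p\|P_0)\le\theta\,\mathbb D(Q_p\|Q_0)\qquad\text{for all }p\in[0,1]. \tag{4}$$

The usual bound on the key by the mutual information between Alice and Bob cannot give a trade-off in $N$. That information can be of order $\sqrt{T\mu}$ before anything is published. We instead measure how well Bob can locate the pulses, using the sum $\Phi$ of the squares of his posterior probabilities that each slot contains one. For $w$ pulses spread over $n$ equally plausible slots, $\Phi=w^2/n$.

We then construct a potential $\Psi$ that starts at $r$ and bounds both $\Phi$ and the extractable key. Channel uses and Alice's messages do not increase it. A message of length $N$ from Bob increases it by $O(\sqrt{N\Phi}+\Phi)$. Iterating gives the following theorem, which is proved in Appendix A.

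**Theorem 1.** *Assume (1) and that Eve dominates Bob. There is a constant $c$, depending only on the channel, such that every $(\epsilon,\delta,\mu)$-protocol with seed length $r$, at most $j$ rounds and discussion length $N$ satisfies*
$$(1-\epsilon)\,\ell\;\le\;c\,(r+\mu)^{2^{-j}}\,(N+r+\mu)^{1-2^{-j}}+\delta+\log2. \tag{5}$$

The bound does not involve $T$, so extra channel uses cannot replace discussion. For one round, a long key and small $\epsilon,\delta$, it reads
$$(r+\mu)(N+r+\mu)=\Omega(\ell^2).$$
In particular, a seed that is negligible relative to the key forces a discussion much longer than the key. The proof also applies if $\pi^W$ in the covertness criterion is replaced by any other law.

For a classical channel, that is, one diagonal in a product basis, the hypothesis is sharp except at its boundary. Let $P_x,Q_x$ be the two output laws, and set
$$\theta^*=\sup_{0<p\le1}\frac{\mathbb D(P_p\|P_0)}{\mathbb D(Q_p\|Q_0)} .$$
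If $\theta^*<1$, Theorem 1 applies. If $\theta^*>1$, choose $p$ for which the ratio exceeds one, and treat "send a pulse with probability $p$" as the non-innocent symbol. The forward scheme of [1, Theorem 1] achieves a positive throughput with $r=N=0$ whenever Bob's relative entropy exceeds Eve's; see also [3, 10]. Hence (5) fails for every $c$.

As a first illustration, consider the beam-splitter setting of [1] with threshold detectors. The two detectors click independently. Each clicks with probability $\lambda\in(0,1)$ when there is no pulse. With a pulse, the probabilities are $\lambda+(1-\lambda)\eta_B$ and $\lambda+(1-\lambda)\eta_E$. Suppose that $0<\eta_B<\eta_E<1$, for instance because Bob's fiber is longer. Then $P_p=Q_{p\eta_B/\eta_E}$, and convexity gives (4) with $\theta=\eta_B/\eta_E$. Any advantage for Eve, however small, is enough.

The definition also covers non-commuting outputs. Suppose that both $\rho_x^{BE}$ are products and that
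$$\tau:=\big\|(\rho_0^B)^{-1/2}(\rho_1^B-\rho_0^B)(\rho_0^B)^{-1/2}\big\|_\infty<\tfrac12\|\rho_1^E-\rho_0^E\|_1 .$$
Take $\sigma_\pm=\rho_0^B\pm(\rho_1^B-\rho_0^B)/\tau$ and $P_x(\pm)=(1\pm x\tau)/2$, and let Eve use the Helstrom measurement. Then $\mathbb D(P_p\|P_0)\le p^2\tau^2$, while Pinsker's inequality gives $\mathbb D(Q_p\|Q_0)\ge2p^2\tau^2$. So (4) holds with $\theta=1/2$.

## V. Covert and secret key generation with order-optimal discussion

We now let $T\to\infty$, with $\mu$, $r$ and the integer $j\ge1$ allowed to depend on $T$. Define
$$L=\sqrt{T\mu},\qquad N^*=L\left(\frac{L}{r+\mu}\right)^{1/(2^j-1)} .$$
We work in the regime
$$T^{-1/4}\le\mu=o(1),\qquad\text{and either}\quad r=0\quad\text{or}\quad r\in\omega(\log T)\cap o(L). \tag{6}$$

The protocol has $j$ stages. In each stage Alice sends random pulses in a set of active slots, and Bob reconciles only those slots. The key produced by one stage selects the active slots of the next. The first stage uses the seed for this purpose, or uses a public window if there is no seed. The last stage sends almost all of the pulses. Appendix B proves the following result, which does not require dominance.

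**Theorem 2.** *Assume (1) and (6), and fix $0<\Theta<\Theta_{\rm rev}$. For all large $T$ there is an $(\epsilon_T,\delta_T,\mu)$-protocol with seed length $r$, at most $j$ rounds, no messages from Alice, throughput at least $\Theta$, and discussion length at most $c'N^*$. Here $\epsilon_T,\delta_T\to0$, and $c'$ depends only on the channel, the basis and $\Theta$.*

**Corollary 1.** *Assume (1), (6) and that Eve dominates Bob, and fix $0<\Theta<\Theta_{\rm rev}$. To achieve throughput $\Theta$ with vanishing $\epsilon$ and $\delta$, seed length $r$ and at most $j$ rounds, a discussion length of order $N^*$ is necessary and sufficient. For $r=0$, discussion length $O(L)$ is possible if and only if $j\ge\log_2\log T-O(1)$.*

*Proof.* Sufficiency is Theorem 2. For necessity, put $s=r+\mu$. Since $\ell\ge\Theta L\to\infty$, (5) gives
$$s^{2^{-j}}(N+s)^{1-2^{-j}}\ge c_0L$$
for some $c_0\in(0,1]$ independent of $j$. Raising this to the power $2^j/(2^j-1)\le2$ yields $N+s\ge c_0^2N^*$. As $s=o(L)$ and $L\le N^*$, we get $N=\Omega(N^*)$. For $r=0$ we have $\log(N^*/L)\asymp2^{-j}\log T$, which gives the last claim. ∎

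The first values of the optimal order are as follows.

| Rounds | No seed | Seed $r\in\omega(\log T)\cap o(L)$ |
|---|---|---|
| 1 | $T$ | $L^2/r$ |
| 2 | $T^{2/3}\mu^{1/3}$ | $L^{4/3}/r^{1/3}$ |
| 3 | $T^{4/7}\mu^{3/7}$ | $L^{8/7}/r^{1/7}$ |

This hierarchy is caused by the joint covertness criterion of [1]. If only the marginal $\rho^{\mathbf E}$ had to look innocent, Alice could publish $O(L)$ randomly chosen active slots. The key constructed in Lemma 4 is secret for every fixed choice of slots, so one message of length $O(L)$ from Bob would then suffice without a seed.

We do not determine the leading constant in Corollary 1. We also leave open the case $\theta^*=1$, correlated innocent outputs, and the weakest hypothesis under which (5) holds for non-commuting outputs.

## Appendix A: Proof of Theorem 1

We reduce to a classical protocol, define the potential, and follow it through the schedule. The constants $c_1,c_2,c_3$ depend only on the objects in Definition 1.

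### 1. Preliminaries

Let Eve measure each output with $\{M_z\}$. By (3), each channel use then amounts to drawing $(Y,Z)\sim V_X$, giving $Z$ to Eve, and giving $\sigma_Y$ to Bob. Conditioned on all classical variables, the state of Bob's memory depends only on the past $Y$'s, the seed and the transcript. A classical Bob who receives the $Y$'s can therefore sample the same messages and the same key using local randomness. From now on everything is classical.

Every output variable below has an innocent law, namely its law under the all-zero input. For a sequence $\mathbf S$ whose innocent law is a product PMF $F$, define
$$\mathsf d(\mathbf S|U)=\mathbb E\,\mathbb D(\mathbb P_{\mathbf S|U}\|F).$$
The chain rule gives
$$\mathsf d(\mathbf S|UU')=\mathsf d(\mathbf S|U)+\mathbb I(\mathbf S;U'|U),\qquad \mathsf d(\mathbf S\mathbf S'|U)=\mathsf d(\mathbf S|U)+\mathsf d(\mathbf S'|\mathbf SU). \tag{A1}$$
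In particular, $\mathsf d(\mathbf S|U)\ge\sum_i\mathsf d(S_i|U)$.

Consider any moment of the protocol, after $t$ channel uses. Let $W$ be the transcript so far, and let $\mathbf X,\mathbf Z$ be the inputs and Eve's outputs so far. Let $A$ consist of the seed and Alice's randomness, so that $\mathbf X$ is a function of $(A,W)$. In this appendix, $B$ denotes Bob's classical record, which contains the seed, his randomness and his outputs.

Covertness, data processing and (A1) give
$$\mathsf d(\mathbf Z|W)\le\mu\qquad\text{at every moment}. \tag{A2}$$
Secrecy and data processing give
$$\mathbb H(K^X|\mathbf ZW)\ge\ell-\delta\qquad\text{at the end}. \tag{A3}$$

### 2. An auxiliary output

For the analysis only, Bob also maintains a sequence $\mathbf J\in\mathcal Y^t$, to which we assign the innocent law $P_0^{\otimes t}$. He samples it from his record and the transcript by rules given in Lemma 3. The current and earlier versions of $\mathbf J$ are included in $B$, and the protocol ignores them. Define
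$$\Delta=\mathbb E\,\mathbb D\Big(\mathbb P_{\mathbf J\mathbf Z|AW}\Big\|\prod_{i\le t}V_{X_i}\Big),\qquad \Psi=\mathbb I(A\mathbf Z;B|\mathbf JW)+\Delta, \tag{A4}$$
$$\widehat X_i=\mathbb E[X_i|BW],\qquad\Phi=\sum_{i\le t}\mathbb E\big[\widehat X_i^{\,2}\big].$$
The potential $\Psi$ is small when $\mathbf J$ summarizes Bob's knowledge and still behaves like a channel output about which nothing has been published.

The first lemma says that Eve dominates $\mathbf J$ even when it is supplemented by a second, weak observation of the input.

**Lemma 1.** *There are $\xi\in(0,1)$ and $c_1\ge1$ with the following property. Let $G_i\sim P_{\xi X_i}$ be drawn independently given all other variables. For every function $U$ of $(A,W)$,*
$$\mathsf d(\mathbf J\mathbf G|U)\le\mathsf d(\mathbf Z|U)+c_1\Delta .$$

*Proof.* Put $a=1/(1+\xi)$ and
$$\Pi_0=P_0\times P_0,\qquad \Pi_1=\Pi_0+(1+\xi)(P_1\times P_\xi-\Pi_0).$$
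For small $\xi$, $\Pi_1$ is a strictly positive PMF. Moreover $\Pi_{ax}=P_x\times P_{\xi x}$ for $x\in\{0,1\}$.

For strictly positive PMFs $F_0,F_1$, Taylor's formula gives
$$\mathbb D(F_p\|F_0)=p^2\int_0^1(1-u)\sum_s\frac{(F_1(s)-F_0(s))^2}{F_{up}(s)}\,du .$$
Hence $\mathbb D(\Pi_p\|\Pi_0)/p^2$ and $\mathbb D(P_{ap}\|P_0)/p^2$ extend to continuous functions of $(p,\xi)$ on a compact set $[0,1]\times[0,\xi_0]$. At $\xi=0$ they are equal, and they are positive because (1) and (3) imply $P_1\ne P_0$. By uniform continuity and (4), we can fix $\xi>0$ such that
$$\mathbb D(\Pi_p\|\Pi_0)\le\theta^{-1}\mathbb D(P_{ap}\|P_0)\le\mathbb D(Q_{ap}\|Q_0)\qquad\text{for all }p\in[0,1]. \tag{A5}$$

Draw $S_i\sim\Pi_{X_i}$ and $Z_i^-\sim Q_{aX_i}$, independently given all other variables. We claim that, for constants $k_1,k_2$,
$$\mathsf d(\mathbf J\mathbf G|U)\le\mathsf d(\mathbf S|U)+k_1\Delta\le\mathsf d(\mathbf Z^-|U)+k_1\Delta\le\mathsf d(\mathbf Z|U)+(k_1+k_2)\Delta .$$
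The first inequality is Lemma 5 with $C=(A,W)$ and $F_x=\Pi_x$, since
$$\mathbb E\,\mathbb D\Big(\mathbb P_{\mathbf J\mathbf G|AW}\Big\|\prod_i\Pi_{aX_i}\Big)=\mathbb E\,\mathbb D\Big(\mathbb P_{\mathbf J|AW}\Big\|\prod_iP_{X_i}\Big)\le\Delta .$$
The second is Lemma 6 with (A5). The third is Lemma 5 with $F_x=Q_x$, since $\mathbb E\,\mathbb D(\mathbb P_{\mathbf Z|AW}\|\prod_iQ_{X_i})\le\Delta$. ∎

**Lemma 2.** *At every moment, $\Phi\le c_2(\Psi+\mu)$. At the end of the protocol,*
$$(1-\epsilon)\ell\le c_1(\Psi+\mu)+\delta+\log2 .$$

*Proof.* Given $(B,W)$, the variable $G_i$ has law $P_{\xi\widehat X_i}$. By Pinsker's inequality,
$$\mathsf d(\mathbf G|BW)\ge\sum_i\mathsf d(G_i|BW)\ge\tfrac12\xi^2\|P_1-P_0\|_1^2\,\Phi .$$
For an upper bound, note that $\mathbf J$ is a function of $B$, and that $\mathbf G$ is independent of $B$ given $(A,W)$. Thus (A1), Lemma 1 with $U=W$, and (A2) give
$$\begin{aligned}\mathsf d(\mathbf G|BW)&=\mathsf d(\mathbf G|\mathbf JW)+\mathbb I(\mathbf G;B|\mathbf JW)\\&\le\mathsf d(\mathbf J\mathbf G|W)+\mathbb I(A;B|\mathbf JW)\le\mu+c_1\Psi .\end{aligned}$$
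This proves the first claim.

For the second, write $K=K^X$, which is a function of $(A,W)$. We have
$$\mathbb H(K|W)=\mathbb I(K;\mathbf J|W)+\mathbb I(K;B|\mathbf JW)+\mathbb H(K|BW).$$
The second term is at most $\Psi-\Delta$. The third is at most $\epsilon\ell+\log2$ by Fano's inequality. For the first, Lemma 1 with $U=(K,W)$ gives
$$\mathbb I(K;\mathbf J|W)\le\mathsf d(\mathbf J\mathbf G|KW)\le\mathsf d(\mathbf Z|KW)+c_1\Delta\le\mu+\mathbb I(K;\mathbf Z|W)+c_1\Delta .$$
Subtracting $\mathbb I(K;\mathbf Z|W)$ from $\mathbb H(K|W)$ and using (A3) completes the proof. ∎

### 3. Evolution of the potential

Define
$$g(y,z)=\log\frac{V_1(y,z)}{P_0(y)Q_1(z)},\qquad\Lambda=\max g-\min g<\infty .$$
Because $V_0=P_0\times Q_0$, we have $V_x(y,z)=P_0(y)Q_x(z)e^{xg(y,z)}$ for both inputs. Put $\Delta_Z=\mathbb E\,\mathbb D(\mathbb P_{\mathbf Z|AW}\|\prod_iQ_{X_i})$. Then
$$\Delta=\Delta_Z+\mathsf d(\mathbf J|A\mathbf ZW)-\mathbb E\sum_iX_ig(J_i,Z_i).$$
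Using (A1) and the fact that $\mathbf J$ is a function of $B$, we obtain a second expression for the potential:
$$\Psi=\mathbb I(A\mathbf Z;B|W)+\Delta_Z+\mathsf d(\mathbf J|W)-\mathbb E\sum_iX_ig(J_i,Z_i). \tag{A6}$$
The last term depends on $\mathbf J$ only at the pulses. Bob can therefore modify $\mathbf J$ cheaply as long as his modifications rarely hit a pulse.

**Lemma 3.** *The sequence $\mathbf J$ can be updated so that channel uses and Alice's messages do not increase $\Psi$, and a message of length $N'$ from Bob increases $\Psi$ by at most*
$$\min\Big\{N',\ \Lambda\sqrt{2N'\Phi}+\tfrac12\Lambda^2\Phi\Big\},$$
*where $\Phi$ is evaluated just before the message.*

*Proof.* **Channel use.** Let $X$ be the new input and $(Y,Z)$ the new outputs. Bob appends $Y$ to $\mathbf J$. Given all earlier variables, $(Y,Z)$ has law $V_X$, so $\Delta$ is unchanged. The first term of (A4) becomes
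$$\mathbb I(A\mathbf ZZ;B|\mathbf JYW)\le\mathbb I(A\mathbf ZZY;B|\mathbf JW)=\mathbb I(A\mathbf Z;B|\mathbf JW).$$

**Message from Alice.** Bob keeps $\mathbf J$. The message $M$ is a function of $(A,W)$. So $\Delta$ is unchanged, and
$$\mathbb I(A\mathbf Z;B|\mathbf JWM)\le\mathbb I(A\mathbf ZM;B|\mathbf JW)=\mathbb I(A\mathbf Z;B|\mathbf JW).$$

**Message from Bob.** The message $M$ is a function of $(B,W)$. Adding it to the transcript decreases the first term of (A6) by $\mathbb I(A\mathbf Z;M|W)$. It increases $\Delta_Z$ by $\mathbb I(\mathbf Z;M|AW)$, which is no larger. Writing $d_0=\mathsf d(\mathbf J|W)$, we also have
$$\mathsf d(\mathbf J|WM)=d_0+\mathbb I(\mathbf J;M|W)\le d_0+N' .$$
If Bob keeps $\mathbf J$, the potential therefore increases by at most $N'$.

Alternatively, Bob can replace $\mathbf J$ by the sequence $\mathbf J'$ of Lemma 7, applied with $U=(W,M)$. It is sampled from $(\mathbf J,W,M)$ with fresh randomness, so adding it to $B$ does not affect the first two terms of (A6). The third term becomes zero.

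To bound the change in the fourth term, let $u_i=\mathbb P(J_i'\ne J_i|\mathbf JWM)$. This is a function of $(B,W)$. By the Cauchy–Schwarz inequality and Lemma 7, the change is at most
$$\Lambda\sum_i\mathbb E[X_iu_i]=\Lambda\sum_i\mathbb E[\widehat X_iu_i]\le\Lambda\sqrt{2\Phi(d_0+N')} .$$
The potential thus increases by at most
$$-d_0+\Lambda\sqrt{2\Phi d_0}+\Lambda\sqrt{2\Phi N'}\le\tfrac12\Lambda^2\Phi+\Lambda\sqrt{2\Phi N'} .$$
We use whichever of the two updates has the smaller bound. ∎

### 4. Proof of Theorem 1

Put $s=r+\mu$ and $\overline N=N+s$. By adding empty messages, we may assume that there are exactly $j$ rounds. Initially $\Psi=\mathbb I(A;B)=r$. Let $s_0=s$, and let $s_k$ be the value of $\Psi+\mu$ just after Bob's $k$th message and the accompanying update.

The first bound in Lemma 3 shows that $s_k\le\overline N$ for all $k$. The second bound and Lemma 2 give
$$s_k\le\big(1+\tfrac12c_2\Lambda^2\big)s_{k-1}+\Lambda\sqrt{2c_2\overline Ns_{k-1}}\le c_3\sqrt{\overline Ns_{k-1}},$$
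where $c_3=1+\frac12c_2\Lambda^2+\Lambda\sqrt{2c_2}$. Equivalently,
$$\frac{s_k}{c_3^2\overline N}\le\sqrt{\frac{s_{k-1}}{c_3^2\overline N}} .$$
Since $c_3\ge1$, induction yields $s_j\le c_3^2\,\overline N\,(s/\overline N)^{2^{-j}}$. The potential does not increase after Bob's last message. Lemma 2 now gives (5) with $c=c_1c_3^2$. ∎

## Appendix B: Proof of Theorem 2

### 1. Preliminaries

As explained in [1], ordinary hashing is difficult to use on sparse signals because the fluctuations of Bob's noise entropy exceed the key length. We remove those fluctuations by making the noise uniform.

Partition $[0,1)$ into intervals whose lengths are the probabilities of Bob's measurement outcomes under input $0$. After measuring, Bob draws a uniform point from the interval of his outcome and keeps its first $b$ binary digits, which we call $Y$. Let $\tau_x$ be the resulting state of $YE$, and let $P$ be the law of $Y$ under input $1$. Then $\tau_0=\pi^Y\otimes\rho_0^E$. Set
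$$D=\mathbb D(P\|\pi^Y),\qquad\chi=\chi_2(\rho_1^E\|\rho_0^E),\qquad\chi'=\chi_2(\tau_1\|\tau_0).$$
The likelihood ratio is bounded above and away from zero. Quantization changes it only on the dyadic cells that contain an endpoint of an interval. Hence $D\to\mathbb D(\widetilde\rho_1^B\|\widetilde\rho_0^B)$ as $b\to\infty$. Fix $b$ and $\zeta\in(0,1/4)$ such that
$$(1-4\zeta)Da>\Theta,\qquad\text{where }a=(1-\zeta)^3\sqrt{2/\chi}. \tag{B1}$$
We write $\kappa$ for the state of two identical uniform keys.

### 2. One stage

**Lemma 4.** *There is $\gamma>0$ such that the following holds for all integers $n,m\ge1$ and all $0<p\le\min\{\zeta,\zeta D/\chi'\}$. Put $w=np$, and suppose that a uniform seed of length $r'$ is available. There is a one-round protocol with $nm$ channel uses, a message of at most $bn$ bits, and key length at least $(1-4\zeta)Dw$, such that*
$$\big\|\rho^{K^XK^YW\mathbf E}-\kappa\otimes\pi^W\otimes\varphi^{\otimes n}\big\|_1\le6e^{-\gamma w}+e^{(\chi w^2/n-r')/2}. \tag{B2}$$
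*Here $\varphi$ is a state of $m$ outputs of Eve that satisfies*
$$n\,\mathbb D\big(\varphi\,\|\,(\rho_0^E)^{\otimes m}\big)\le\frac{\chi w^2}{2(1-\zeta)nm}. \tag{B3}$$
*If $m=1$, no seed is needed and the last term of (B2) can be omitted.*

*Proof.* Divide the channel uses into $n$ frames of length $m$, with one active slot in each frame. Alice sends independent Bernoulli$(p)$ symbols $\mathbf X$ in the active slots and zeros elsewhere. Bob obtains $\mathbf Y\in\{0,1\}^{bn}$ from the active slots. He publishes $W=f(\mathbf Y)$ and sets $K^Y=f'(\mathbf Y)$. We first take $f$ and $f'$ to be independent uniformly random functions with ranges of sizes
$$|\mathcal W|=\big\lceil2^{bn}e^{-(1-2\zeta)Dw}\big\rceil,\qquad|\mathcal K|=\big\lceil e^{(1-4\zeta)Dw}\big\rceil .$$
Since $Dw\le bn\log2$, both arguments of the ceilings are at least one. Therefore $|\mathcal W||\mathcal K|\le4\cdot2^{bn}e^{-2\zeta Dw}$.

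**Reliability.** Alice lists all $\mathbf y$ such that
$$\sum_iX_i\log\big(2^bP(y_i)\big)\ge(1-\zeta)Dw .$$
She looks for a list member with $f(\mathbf y)=W$ and applies $f'$ to it. Each member has conditional probability at least $2^{-bn}e^{(1-\zeta)Dw}$ given $\mathbf X$, which bounds the list size. So a wrong member matches $W$ with probability at most $e^{-\zeta Dw}$.

For $u>0$, let $\phi(u)=1-\sum_yP(y)(2^bP(y))^{-u}$. By the Chernoff bound, $\mathbf Y$ is missing from the list with probability at most
$$e^{u(1-\zeta)Dw}(1-p\phi(u))^n\le e^{-w[\phi(u)-u(1-\zeta)D]} .$$
Since $\phi(u)=uD+O(u^2)$, the bracket is positive for a small fixed $u$.

**Secrecy.** On the active slots, write $\tau_p^{\otimes n}=\sum_{\mathbf y}|\mathbf y\rangle\langle\mathbf y|\otimes\beta_{\mathbf y}$. Apply Lemma 8 to the independent operators
$$|f(\mathbf y),f'(\mathbf y)\rangle\langle f(\mathbf y),f'(\mathbf y)|\otimes\beta_{\mathbf y},$$
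with $\sigma=\pi^{WK^Y}\otimes(\rho_0^E)^{\otimes n}$. The square of the expected trace-norm distance between their sum and $\pi^{WK^Y}\otimes(\rho_p^E)^{\otimes n}$ is at most
$$|\mathcal W||\mathcal K|\,2^{-bn}(1+p^2\chi')^n\le4e^{-\zeta Dw}.$$
Replacing $K^X$ by a copy of $K^Y$ changes the joint state by at most $2\mathbb P(K^X\ne K^Y)$ in trace norm. For a suitable $\gamma>0$, we can therefore fix $f,f'$ such that the state on the active slots is within $6e^{-\gamma w}$ of $\kappa\otimes\pi^W\otimes(\rho_p^E)^{\otimes n}$. This holds for every placement of the active slots.

**Placement of the slots.** Let $\varphi_v$ be the state of a frame with $\rho_p^E$ in position $v$ and $\rho_0^E$ elsewhere, and let $\varphi=\frac1m\sum_v\varphi_v$. A placement $\mathbf v\in\{1,\dots,m\}^n$ gives Eve the state $\varphi_{\mathbf v}=\bigotimes_i\varphi_{v_i}$.

Assign an independent uniform placement $\mathbf v(k)$ to each seed value $k$. Lemma 8 with $\sigma=(\rho_0^E)^{\otimes nm}$ gives
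$$\Big(\mathbb E\Big\|e^{-r'}\sum_k\varphi_{\mathbf v(k)}-\varphi^{\otimes n}\Big\|_1\Big)^2\le e^{-r'}(1+p^2\chi)^n\le e^{\chi w^2/n-r'}.$$
Fixing a good assignment and averaging over the seed proves (B2). If $m=1$, there is only one placement and this distance is zero.

**Covertness.** Let $\sigma=(\rho_0^E)^{\otimes m}$. Since $\rho_1^E-\rho_0^E$ has trace zero,
$$\operatorname{tr}\big[(\varphi_v-\sigma)(\varphi_{v'}-\sigma)\sigma^{-1}\big]=p^2\chi\,\mathbf 1\{v=v'\}.$$
Hence $\chi_2(\varphi\|\sigma)=p^2\chi/m$. Also $\varphi\succeq(1-p)\sigma$, so Lemma 9 gives (B3). ∎

### 3. Proof of Theorem 2

Put $s=r+\mu$. For large $T$ we have $1\le L/s\le T$. Thus $N^*\ge L$ for every $j$, and $N^*=O(L)$ at $j=\lceil\log_2\log T\rceil$. We may therefore assume that $j\le\lceil\log_2\log T\rceil$.

We first exclude the case $(j,r)=(1,0)$. Then $N^*=o(T)$: if $r>0$ we have $N^*\le T\mu/r$, and if $j\ge2$ we have $N^*\le T^{2/3}\mu^{1/3}$.

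**Parameters.** For $0\le i\le j$, define
$$w_i=a\,\zeta^{j-i}L\,(s/L)^{(2^{j-i}-1)/(2^j-1)} .$$
Then, with $1\le i\le j$,
$$w_0=a\zeta^js,\qquad w_j=aL,\qquad w_{i-1}\le\zeta w_i,\qquad\frac{w_i^2}{w_{i-1}}=a\zeta^{j-i-1}N^*. \tag{B4}$$
In particular, $w_1^2\ge a^2\zeta^{2j}\mu L\ge T^{1/8-o(1)}$ by (6). Choose a constant $h$ with
$$\frac1h\le\min\Big\{\zeta,\ \frac{\zeta D}{\chi'},\ \frac{(1-4\zeta)D}{2\chi},\ \frac{\zeta}{a\chi}\Big\}.$$
Stage $i$ is the protocol of Lemma 4 with
$$n_i=\Big\lceil\frac{hw_i^2}{w_{i-1}}\Big\rceil,\qquad p_i=\frac{w_i}{n_i}\le\frac1h,\qquad m_i=\Big\lceil\frac{T_i}{n_i}\Big\rceil,\qquad\text{where }T_i=(1-\zeta)^2\,T\,\frac{w_i}{w_j}.$$
If $r=0$, we set $m_1=1$ instead. Stage 1 uses the given seed. In every later stage, each party uses its own copy of the previous key as the seed. The output is the key of stage $j$.

**Discussion and time.** By (B4), $\sum_in_i=O(N^*)$ with a constant independent of $j$. This bounds the discussion length. Since $\sum_iw_i\le w_j/(1-\zeta)$, the stages occupy at most
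$$\sum_i(T_i+n_i)\le(1-\zeta)T+O(N^*)\le T$$
channel uses for large $T$. Alice sends zeros in the remaining ones.

**Composition.** For $i\ge2$, the seed of stage $i$ has length
$$r'\ge(1-4\zeta)Dw_{i-1}\ge2\chi w_i^2/n_i .$$
For the first stage, $\chi w_1^2/n_1\le\zeta s$, which is at most $r/2$ when $r>0$. So the last term of (B2) is either absent or at most $e^{-r'/4}$, with $r'=\omega(\log T)$. The error of every stage is therefore $T^{-\omega(1)}$, uniformly in $i$.

Each stage is a quantum channel from the two copies of the previous key to the new keys, the message and Eve's new outputs. Quantum channels contract the trace norm. By the triangle inequality, the final state is within $T^{-\omega(1)}$ of
$$\kappa\otimes\pi^W\otimes\Xi, \tag{B5}$$
where $\Xi$ is the product of the states $\varphi^{\otimes n_i}$ of the stages and of $\rho_0^E$ on the unused slots.

By (B3), the stages with $n_im_i\ge T_i$ contribute to $\mathbb D(\Xi\|(\rho_0^E)^{\otimes T})$ at most
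$$\sum_i\frac{\chi w_i^2}{2(1-\zeta)T_i}\le\frac{\chi w_j^2}{2(1-\zeta)^4T}=(1-\zeta)^2\mu .$$
An unseeded first stage contributes at most $\chi w_1^2/n_1\le\zeta\mu$. Hence
$$\mathbb D\big(\Xi\,\|\,(\rho_0^E)^{\otimes T}\big)\le(1-\zeta+\zeta^2)\mu . \tag{B6}$$

In the excluded case $(j,r)=(1,0)$, we have $N^*=T$. A single stage with $n=T$, $m=1$ and $w=aL$ has discussion length $O(T)$, and it satisfies (B5) and (B6) directly by Lemma 4.

**Performance.** Closeness to (B5) gives $\epsilon_T=T^{-\omega(1)}$. For the other two criteria we use Fannes's inequality [19]: states in dimension $d$ at trace-norm distance at most $\varepsilon\le1/e$ have entropies differing by at most $\varepsilon\log(d/\varepsilon)$. Here $\log d=O(T)$. The operator $\log((\rho_0^E)^{\otimes T}\otimes\pi^W)$ also has norm $O(T)$.

The secrecy and covertness relative entropies therefore differ by $T^{-\omega(1)}$ from their values at (B5). It follows that $\delta_T\to0$. By (B6) and $\mu\ge T^{-1/4}$, the protocol is $\mu$-covert for large $T$. Finally, $\ell\ge(1-4\zeta)DaL$ and $r=o(L)$, so (B1) shows that the throughput is at least $\Theta$ for large $T$. ∎

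## Appendix C: Technical lemmas

A *maximal coupling* converts a sample $s$ of a PMF $q$ into a sample of a PMF $q'$, changing its value with probability $(1-q'(s)/q(s))_+$. The first lemma is a form of data processing for sequences that are only approximately channel outputs.

**Lemma 5.** *Let $F_0,F_1$ be strictly positive PMFs, let $0<a<1$, and put $\nu=(1-a)\min F_0$. Let $\mathbf X\in\{0,1\}^t$ and $U$ be functions of a variable $C$. For any sequences $\mathbf S,\mathbf S'$, with $\mathsf d$ taken relative to $F_0^{\otimes t}$,*
$$\mathsf d(\mathbf S'|U)\le\mathsf d(\mathbf S|U)+\frac4{\nu^3}\,\mathbb E\Big[\mathbb D\Big(\mathbb P_{\mathbf S|C}\Big\|\prod_iF_{X_i}\Big)+\mathbb D\Big(\mathbb P_{\mathbf S'|C}\Big\|\prod_iF_{aX_i}\Big)\Big]. \tag{C1}$$

*Proof.* The statement involves only the laws of $(C,\mathbf S)$ and $(C,\mathbf S')$, so we may choose how to couple them. Define the kernel
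$$\Gamma(s'|s)=a\mathbf 1\{s'=s\}+(1-a)F_0(s').$$
Its entries are at least $\nu$, and it maps $F_p$ to $F_{ap}$.

Given $C$ and the first $i-1$ coordinates of both sequences, let $q=\mathbb P_{S_i|CS^{i-1}}$ and $q'=\mathbb P_{S_i'|CS'^{\,i-1}}$. Draw $S_i\sim q$ and pass it through $\Gamma$. Convert the result, which has law $q\Gamma$, into $S_i'\sim q'$ by a maximal coupling. This construction gives both sequences their correct laws given $C$.

Let $\Gamma_i$ be the resulting kernel from $S_i$ to $S_i'$. Since $q\Gamma\ge\nu$, the conversion changes any given value with probability at most $\|q\Gamma-q'\|_1/(2\nu)$. Hence, for every $s$,
$$\|\Gamma_i(\cdot|s)-\Gamma(\cdot|s)\|_1\le\frac{\|q\Gamma-q'\|_1}{\nu}\le\frac{\|q-F_{X_i}\|_1+\|q'-F_{aX_i}\|_1}{\nu}.$$
Using $\mathbb D\le\chi_2$, the bound $\Gamma\ge\nu$, and Pinsker's inequality, we get
$$\mathbb D\big(\Gamma_i(\cdot|s)\|\Gamma(\cdot|s)\big)\le\frac4{\nu^3}\big[\mathbb D(q\|F_{X_i})+\mathbb D(q'\|F_{aX_i})\big].$$
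The law of $\mathbf S'$ given $(\mathbf S,C)$ is $\prod_i\Gamma_i$. By the chain rule, $\mathbb E\,\mathbb D(\mathbb P_{\mathbf S'|\mathbf SC}\|\Gamma^{\otimes t}(\cdot|\mathbf S))$ is thus at most the last term of (C1).

Finally, compare the law of $(\mathbf S,\mathbf S')$ given $U$ with $\prod_iF_0(s_i)\Gamma(s_i'|s_i)$, whose second marginal is $F_0^{\otimes t}$. Data processing and the chain rule give
$$\mathsf d(\mathbf S'|U)\le\mathsf d(\mathbf S|U)+\mathbb E\,\mathbb D\big(\mathbb P_{\mathbf S'|\mathbf SU}\|\Gamma^{\otimes t}(\cdot|\mathbf S)\big).$$
By convexity, the last term can only increase when $U$ is replaced by $C$. ∎

The next lemma is the telescoping argument of Csiszár and Körner [18], applied with fixed reference laws.

**Lemma 6.** *Suppose that $\mathbb D(F_p\|F_0)\le\mathbb D(F'_p\|F'_0)<\infty$ for all $p\in[0,1]$. Let $S_i\sim F_{X_i}$ and $S_i'\sim F'_{X_i}$ be mutually independent given $(\mathbf X,U)$. Then $\mathsf d(\mathbf S|U)\le\mathsf d(\mathbf S'|U)$.*

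*Proof.* Let $C_i=(U,S_1,\dots,S_{i-1},S'_{i+1},\dots,S'_t)$. Replacing one coordinate at a time and using (A1) gives
$$\mathsf d(\mathbf S|U)-\mathsf d(\mathbf S'|U)=\sum_i\big[\mathsf d(S_i|C_i)-\mathsf d(S_i'|C_i)\big].$$
Given $C_i$, the two variables have laws $F_p$ and $F_p'$ with the same $p=\mathbb P(X_i=1|C_i)$. Every summand is therefore nonpositive. ∎

The following is one direction of Marton's conditional transportation inequality [17]. We include its proof for completeness.

**Lemma 7.** *Given variables $\mathbf J\in\mathcal Y^t$ and $U$, one can sample $\mathbf J'$ from $(\mathbf J,U)$ so that $\mathbf J'$ has law $P_0^{\otimes t}$ given $U$, and*
$$\sum_i\mathbb E\big[\mathbb P(J_i'\ne J_i|\mathbf JU)^2\big]\le2\,\mathsf d(\mathbf J|U).$$

*Proof.* Let $q_i=\mathbb P_{J_i|J^{i-1}U}$. Convert $J_i$ into $J_i'$ by a maximal coupling of $q_i$ and $P_0$, using independent randomness for each $i$. Given $U$ and the earlier coordinates of both sequences, $J_i'$ has law $P_0$. This proves the first claim.

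With $v_i=P_0(J_i)/q_i(J_i)$, we have $\mathbb P(J_i'\ne J_i|\mathbf JU)=(1-v_i)_+$. For every $v>0$,
$$(1-v)_+^2\le2(v-1-\log v).$$
Since $\mathbb Ev_i\le1$ and $-\sum_i\mathbb E\log v_i=\mathsf d(\mathbf J|U)$, the bound follows. ∎

The last two lemmas are standard second-moment estimates.

**Lemma 8.** *Let $\sigma\succ0$ be a state, and let $O_k$ be finitely many independent random Hermitian operators. Then*
$$\Big(\mathbb E\Big\|\sum_k(O_k-\mathbb EO_k)\Big\|_1\Big)^2\le\sum_k\mathbb E\operatorname{tr}(O_k^2\sigma^{-1}).$$

*Proof.* For Hermitian $O$, Hölder's inequality gives
$$\|O\|_1^2\le\|O\sigma^{-1/2}\|_2^2\,\|\sigma^{1/2}\|_2^2=\operatorname{tr}(O^2\sigma^{-1}).$$
Apply this to the centered sum and use Jensen's inequality. The cross terms vanish by independence. Centering subtracts the nonnegative number $\operatorname{tr}((\mathbb EO_k)^2\sigma^{-1})$ from each remaining term. ∎

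**Lemma 9.** *If $\varphi$ and $\sigma\succ0$ are states with $\varphi\succeq(1-p)\sigma$ for some $0\le p<1$, then*
$$\mathbb D(\varphi\|\sigma)\le\frac{\chi_2(\varphi\|\sigma)}{2(1-p)} .$$

*Proof.* Put $O=\varphi-\sigma$ and $f(u)=\mathbb D(\sigma+uO\|\sigma)$, so that $f(0)=f'(0)=0$. In an eigenbasis of $\sigma+uO$ with eigenvalues $\lambda_k$,
$$f''(u)=\sum_{k,l}|O_{kl}|^2\,\frac{\log\lambda_k-\log\lambda_l}{\lambda_k-\lambda_l},$$
where the quotient is $1/\lambda_k$ for equal eigenvalues. The quotient is the average of $1/x$ between $\lambda_k$ and $\lambda_l$, so it is at most $(\lambda_k^{-1}+\lambda_l^{-1})/2$. Since $\sigma+uO\succeq(1-p)\sigma$ for $u\in[0,1]$,
$$f''(u)\le\operatorname{tr}\big[O^2(\sigma+uO)^{-1}\big]\le\frac{\chi_2(\varphi\|\sigma)}{1-p}.$$
Integrating twice completes the proof. ∎

## References

[1] M. Tahmasbi and M. R. Bloch, "A framework for covert and secret key expansion over quantum channels," arXiv:1811.05626v1 (2018). A revised version appeared in Phys. Rev. A 99, 052329 (2019). Numbering refers to the first version.

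[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," IEEE J. Sel. Areas Commun. 31, 1921 (2013).

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," IEEE Trans. Inf. Theory 62, 2334 (2016).

[4] B. A. Bash et al., "Quantum-secure covert communication on bosonic channels," Nat. Commun. 6, 8626 (2015).

[5] J. M. Arrazola and V. Scarani, "Covert quantum communication," arXiv:1604.05438.

[6] J. M. Arrazola and R. Amiri, "Secret key expansion from covert communication," arXiv:1708.09103.

[7] M. Tahmasbi and M. R. Bloch, "Covert secret key generation with an active warden," arXiv:1901.02044.

[8] M. Tahmasbi and M. R. Bloch, "Toward undetectable quantum key distribution over bosonic channels," arXiv:1904.12363.

[9] Y. Zhang, L. Zhou and Q. Zhang, "Capacity region for covert secret key generation over multiple access channels," arXiv:2504.05828.

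[10] O. Kimelfeld, B. A. Bash and U. Pereg, "Covert entanglement generation and secrecy," arXiv:2503.21002.

[11] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," IEEE Trans. Inf. Theory 46, 344 (2000).

[12] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899.

[13] M. Bafna, B. Ghazi, N. Golowich and M. Sudan, "Communication-rounds tradeoffs for common randomness and secret key generation," arXiv:1808.08907.

[14] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," arXiv:1909.00323.

[15] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, "Batched bandit problems," Ann. Statist. 44, 660 (2016).

[16] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals," Parts I and II, IEEE Trans. Inf. Theory 56, 3973 and 3997 (2010).

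[17] K. Marton, "A measure concentration inequality for contracting Markov chains," Geom. Funct. Anal. 6, 556 (1996).

[18] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," IEEE Trans. Inf. Theory 24, 339 (1978).

[19] M. Fannes, "A continuity property of the entropy density for spin lattice systems," Commun. Math. Phys. 31, 291 (1973).
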